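\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs,tabularx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\OPT}{OPT}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vmax}{v_i^{\max}}
\newcommand{\vmin}{v_i^{\min}}

\title{\bf Computing Feasible EF1 Allocations without Repairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of $m$ indivisible goods to $n$ agents with nonnegative additive valuations and downward-closed constraints, where goods may be left to a charity. Lim and Teh proved that, given $(1-\delta)$-approximate optimization oracles with $0<\delta\le 1/(2m)$, an allocation that is feasibly envy-free up to one good (FEF1) and $(1-\delta)^2$-approximately feasibly envy-free up to any good can be found with $O(nm/\delta)$ bundle updates. We give a simpler proof of this theorem, with the same explicit bound on the number of updates. Each agent writes down a list of demands in advance, and crosses off one demand whenever she wins a round of the last-diminisher procedure. The number of updates is thus bounded by construction, and the repair steps, membership queries, and progress analysis of the earlier proofs are not needed. If only FEF1 is required, a single fact about sums of consecutive values suffices, and $nm(m-1)$ updates are enough. As before, a strongly polynomial algorithm for FEF1 under generalized assignment constraints follows.
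\end{abstract}

\section{Introduction}

How to divide indivisible goods fairly is a central question at the interface of economics and computer science, and in practice it often comes with limits on what each recipient can take \citep{suksompong2021}. A food bank cannot accept more than it can store, and the same donation may take up more room in one warehouse than in another. \emph{Generalized assignment constraints} model such limits by giving every agent a budget together with a personal size for each good \citep{barman2023}. Goods that nobody receives are said to go to a \emph{charity}.

In this setting, an agent can reasonably complain only about sets of goods that she would be able to take. An allocation is \emph{feasibly envy-free up to one good (FEF1)} if each such set, whether it lies in another bundle or in the charity, is worth no more to her than her own bundle once its best good is deleted. The stronger notion of \emph{FEFx} forbids her to prefer any such set, unless it is an entire bundle or the entire charity.

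\citet{barman2023} proved that FEFx allocations exist under generalized assignment constraints but are NP-hard to find. For FEF1, \citet{hu2026} obtained a polynomial-time algorithm when the agents agree on the sizes. \citet{lim2026} treated all downward-closed constraints over which an agent's value can be maximized with relative error at most $1/(2m)$, where $m$ is the number of goods. Their main theorem provides FEF1 and approximate FEFx simultaneously, with a number of steps that is independent of the values.

The proofs of both results analyze a local search. An agent exchanges her bundle for a better subset of the charity, and one must show that this does not happen too often. Some exchanges multiply her utility by a fixed factor. Others, called \emph{repairs}, are triggered by a violation of FEF1 and may gain arbitrarily little. Both proofs therefore establish how much each kind of exchange gains and then count the two kinds separately.

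In this paper, we prove the theorem of \citet{lim2026} with an algorithm that needs no such analysis. It never tests a fairness condition, and never even looks at the value of an agent's current bundle.

\subsection{Our Results}

We assume nonnegative additive valuations and downward-closed constraints throughout; the model is set up in Section~\ref{sec:prelim}.

In Section~\ref{sec:algorithm}, we let each agent prepare a list of \emph{demands} from her own values. In every round, the charity is passed along the agents. An agent whose oracle finds a subset that meets her current demand cuts it down to a minimal such subset and passes that on. The last agent to do so takes the set in place of her bundle and moves to her next demand. There are obviously no more updates than demands, and one invariant describes the outcome for arbitrary lists (Lemma~\ref{lem:invariant}).

Fairness then depends only on which numbers are on the lists. With sums of consecutive values and a few geometric progressions, we recover the theorem of \citet{lim2026} in full, for oracles of any error $\delta\in(0,1/(2m)]$ (Theorem~\ref{thm:main}). The bound on the oracle calls is halved, and no membership oracle is used. Their running times under generalized assignment constraints follow (Corollary~\ref{cor:gap}). Table~\ref{tab:comparison} compares the proofs.

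For FEF1 alone, the geometric progressions can be dropped, so that nothing corresponding to the multiplicative half of the earlier analyses remains (Theorem~\ref{thm:fef1}). With $n$ agents and oracle error $1/(2m)$, this gives at most $nm(m-1)$ updates, compared with about $1.89\,nm^2$ previously. It also gives $O(nm^2)$ updates for oracle error $c/m$ with any constant $c<1$.

\begin{table}[t]
\caption{The components of three proofs. The column for \citet{hu2026} describes their Theorems~3.3 and~4.1, which give FEF1 for common sizes. The other two columns concern FEF1 together with approximate FEFx under downward-closed constraints.}
\label{tab:comparison}
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}l X X l@{}}
\toprule
 & \citet{hu2026} & \citet{lim2026} & Theorem~\ref{thm:main}\\
\midrule
Kinds of update & Activation, ordinary, repair & Ordinary, repair & One\\
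Separate search for a first candidate & Yes & Yes & No\\
Feasibility tests outside the oracle & Yes & Yes & No\\
FEF1 tests & Yes & Yes & No\\
Oracle calls per iteration & At most $2n$ & At most $2n$ & $n$\\
Source of the bound on updates & Progress lemma, two counts & Progress lemma, two counts & Length of the lists\\
\bottomrule
\end{tabularx}
\end{center}
\end{table}

\subsection{Related Work}

The model with common sizes is due to \citet{wu2021}. The closest works to ours are those of \citet{lim2026} and \citet{hu2026}. We refer to the current version of the latter, which, unlike the version discussed by \citet{lim2026}, is strongly polynomial. Both works shrink a candidate set in one pass over the agents, and \citet{hu2026} give it to the last agent who selected or changed it. They also observed that an approximation factor of $1-1/m$ implies the FEF1 condition.

The two arithmetic facts that we use are not new, and we include their short proofs for completeness. Both works count repairs by means of sums of consecutive values, and the sliding argument in our Lemma~\ref{lem:window} is that of \citet[Lemma~4.2]{hu2026}. The doubling argument in our Lemma~\ref{lem:geometric} is the standard solution to Problem~2 of the 1996 USA Mathematical Olympiad, and also underlies the count of ordinary updates by \citet[Lemma~4.4]{hu2026}. Our contribution is to apply these facts to lists fixed in advance, where they yield fairness directly, and to show that the first fact alone yields FEF1.

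A round of our algorithm is a discrete form of the last-diminisher procedure of Banach and Knaster \citep{steinhaus1948}. In cake cutting, allowing a player to return her piece and re-enter this procedure with a higher demand is a known route to approximate envy-freeness \citep{brams1996}. For indivisible goods, the exchange of a bundle for a minimal envied subset of the charity comes from \citet{chaudhury2021}, and \citet{barman2023} carried it over to constraints and approximate oracles.

\section{Preliminaries}
\label{sec:prelim}

We write $[z]:=\{1,\dots,z\}$. There is a set $N=[n]$ of agents and a set $M$ of $m\ge 1$ goods. Agent $i$ assigns a value $v_i(g)\ge 0$ to each good $g$ and the value $v_i(X):=\sum_{g\in X}v_i(g)$ to each set $X\subseteq M$. For nonempty $X$, we let $\vmax(X)$ and $\vmin(X)$ be the largest and the smallest of her values for the goods in $X$.

The sets that agent $i$ can take, called \emph{feasible} for her, form a family $\F_i$. This family is \emph{hereditary}, i.e., it contains $\varnothing$ and is closed under taking subsets. We put $\OPT_i(D):=\max\{v_i(Y):Y\subseteq D,\ Y\in\F_i\}$. \emph{Generalized assignment constraints} are the families of the form $\F_i=\{Y:\sum_{g\in Y}s_i(g)\le B_i\}$, with sizes $s_i(g)>0$ and budgets $B_i\ge 0$.

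An \emph{allocation} consists of disjoint bundles $A_1\in\F_1,\dots,A_n\in\F_n$. Its \emph{charity} is $C:=M\setminus\bigcup_i A_i$, and the \emph{utility} of agent $i$ is $u_i:=v_i(A_i)$. The \emph{targets} of agent $i$ are the charity and the bundles of the other agents.

\begin{definition}[FEF1]
An allocation is \emph{FEF1} if $u_i\ge v_i(Y)-\vmax(Y)$ whenever $i\in N$ and $Y\in\F_i$ is a nonempty subset of a target of $i$.
\end{definition}

This inequality is automatic when $|Y|=1$.

\begin{definition}[$\gamma$-FEFx]
Let $\gamma\in[0,1]$. An allocation is \emph{$\gamma$-FEFx} if $u_i\ge\gamma\cdot v_i(Y)$ whenever $i\in N$ and $Y\in\F_i$ is a proper subset of a target of $i$.
\end{definition}

For $\alpha\in(0,1]$, an \emph{$\alpha$-approximate optimization oracle} for agent $i$ answers a query $D\subseteq M$ with a set $K_i(D)\in\F_i$ satisfying $K_i(D)\subseteq D$ and $v_i(K_i(D))\ge\alpha\cdot\OPT_i(D)$. An \emph{update} is the replacement of one agent's bundle. As in the work of \citet{lim2026}, time is measured in arithmetic operations and comparisons. An algorithm is \emph{strongly polynomial} if their number is polynomial in $n$ and $m$ and all intermediate numbers have polynomial encoding length.

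\section{Computing FEF1 Allocations}
\label{sec:algorithm}

The following is Theorem~3.1 of \citet{lim2026}, except that their statement allows $2n$ oracle calls and $2n$ membership queries per iteration.

\begin{theorem}
\label{thm:main}
Let $\delta\in(0,1/(2m)]$, $\alpha:=1-\delta$, and $\beta:=\alpha^2$. If each agent has a hereditary family and an $\alpha$-approximate optimization oracle, then an FEF1 and $\beta$-FEFx allocation can be computed with at most
\[
J:=n\left(\binom m2+m+\frac{(m-1)\ln 2}{\delta}\right)
\]
updates. After $O(nm\log m)$ preprocessing time, the algorithm runs for at most $J+1$ iterations, each with at most one update, $n$ oracle calls, no membership queries, and $O(nm)$ further time. For $\delta=1/(2m)$, this amounts to $O(nm^2)$ updates and $O(n^2m^2)$ oracle calls.
\end{theorem}

Without the FEFx guarantee, the proof becomes shorter still.

\begin{theorem}
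\label{thm:fef1}
Let $h$ be a positive integer and $\alpha:=1-(1-1/h)/m$. If each agent has a hereditary family and an $\alpha$-approximate optimization oracle, then an FEF1 allocation can be computed with at most $hn\binom m2$ updates in at most $hn\binom m2+1$ iterations. The costs of the preprocessing and of an iteration are as in Theorem~\ref{thm:main}. In particular, $nm(m-1)$ updates suffice for $\alpha=1-1/(2m)$.
\end{theorem}

Using a knapsack approximation scheme as the oracle, we recover Corollary~3.2 of \citet{lim2026}.

\begin{corollary}
\label{cor:gap}
Under generalized assignment constraints, there is a strongly polynomial algorithm that finds an FEF1 allocation in $O(n^2m^5)$ time. For any $\eta\in(0,1)$, an FEF1 and $(1-\eta)$-FEFx allocation can be found in $O(n^2(m^5+m^3/\eta^2))$ time.
\end{corollary}

All three results are proved in Section~\ref{sec:proofs}.

\subsection{The Algorithm}

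Each agent $i$ has a finite list $L_i$ of nonnegative numbers, possibly with repetitions. Her \emph{demand} $t_i$ is the smallest entry that has not been crossed off, or $\infty$ if no entry is left. Algorithm~\ref{alg:main} works with any lists; we choose them in Section~\ref{sec:lists}.

\begin{algorithm}[ht]
\caption{Last diminisher with lists of demands}
\label{alg:main}
\begin{algorithmic}[1]
\State $A_i\gets\varnothing$ for all $i\in N$
\Loop
  \State $T\gets M\setminus\bigcup_{i\in N}A_i$
  \For{$i=1,\dots,n$}
    \State $Z\gets K_i(T)$
    \If{$v_i(Z)\ge t_i$} \Comment{agent $i$ \emph{claims}}
      \State $T\gets$ an inclusion-minimal subset of $Z$ worth at least $t_i$ to $i$ \label{line:minimal}
    \EndIf
  \EndFor
  \If{nobody claimed in this iteration}
    \State \Return $(A_1,\dots,A_n)$
  \EndIf
  \State $r\gets$ the last agent who claimed
  \State $A_r\gets T$, and cross one copy of $t_r$ off $L_r$ \Comment{her old bundle joins the charity}
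\EndLoop
\end{algorithmic}
\end{algorithm}

Line~\ref{line:minimal} takes $O(m)$ time: go through $Z$ once, and discard a good whenever the rest is still worth at least $t_i$. A good that cannot be discarded at its turn cannot be discarded from a smaller set either, so the result is minimal.

\subsection{Correctness}

We call a set $D\subseteq M$ \emph{settled} for agent $i$ if at least one of the following holds:
\begin{itemize}
\item[(a)] $\alpha\cdot\OPT_i(D)\le v_i(Z)<t_i$ for some $Z\subseteq M$;
\item[(b)] $v_i(X)<t_i$ for every $X\subsetneq D$.
\end{itemize}
Each condition is preserved when $D$ is replaced by a subset and when $t_i$ increases.

\begin{lemma}
\label{lem:invariant}
For any lists and any $\alpha$-approximate optimization oracles, Algorithm~\ref{alg:main} returns an allocation after at most $\sum_i|L_i|$ updates. At that time, for each agent $i$, all her targets are settled for her, and
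\begin{equation}
\label{eq:crossed}
u_i\ge x\qquad\text{for every $x\in L_i$ with $x<t_i$.}
\end{equation}
\end{lemma}

\begin{proof}
Every update crosses off an entry, which gives the bound. The new bundle of $r$ is a subset both of the charity and of an answer of her oracle, so the bundles stay disjoint and feasible. It is worth at least the entry being crossed off, and hence at least every entry that she crossed off earlier. This proves~\eqref{eq:crossed}.

Right after the turn of agent $i$, the set $T$ is settled for her: by~(b) if she claimed, and by~(a) if she did not. Since $T$ only shrinks, it is settled for everyone at the end of the for-loop, and it stays so because demands never decrease. Every nonempty bundle is such a set $T$, and so is the charity in the last iteration. Empty bundles satisfy~(b) vacuously.
\end{proof}

\subsection{Choosing the Demands}
\label{sec:lists}

Fix an agent $i$, and number the goods $1,\dots,m$ so that her values satisfy $w_1\le\dots\le w_m$. Define the \emph{window sums} $W_\ell(j):=w_j+\dots+w_{j+\ell-1}$ and the \emph{prefix sums} $S_j:=w_1+\dots+w_j$. For Theorem~\ref{thm:main}, her list $L_i$ consists of
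\begin{itemize}
\item the $\binom m2$ window sums $W_\ell(j+1)$ with $\ell\in[m-1]$ and $j\in[m-\ell]$;
\item the number $w_1$, and the numbers $S_j/(2\alpha^k)$ for $2\le j\le m$ and all integers $k\ge 0$ with $\alpha^k\ge 1/2$.
\end{itemize}
Since $\alpha^k\le e^{-\delta k}$, there are at most $1+\ln 2/\delta$ such integers $k$, and so $|L_i|\le J/n$. The next two lemmas locate the entries to which we will apply~\eqref{eq:crossed}.

\begin{lemma}
\label{lem:window}
If $Y\subseteq M$ has $\ell+1\ge 2$ goods, then some $j\in[m-\ell]$ satisfies
\[
W_\ell(j)\le v_i(Y)-\vmax(Y)\le W_\ell(j+1)
\qquad\text{and}\qquad
W_\ell(j+1)-W_\ell(j)\le\vmax(Y)-\vmin(Y).
\]
In particular, $x:=W_\ell(j+1)$ satisfies $v_i(Y)-\vmax(Y)\le x\le v_i(Y)-\vmin(Y)$.
\end{lemma}

\begin{proof}
Let $p$ and $q\ge p+\ell$ be the first and the last good of $Y$. The set $Y\setminus\{q\}$ consists of $\ell$ of the goods $p,\dots,q$, so its value lies between $W_\ell(p)$ and $W_\ell(q-\ell+1)$. It therefore lies between $W_\ell(j)$ and $W_\ell(j+1)$ for some $j$ with $p\le j\le q-\ell$. These two sums differ by $w_{j+\ell}-w_j\le w_q-w_p$.
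\end{proof}

\begin{lemma}
\label{lem:geometric}
For every nonempty $X\subseteq M$, the list $L_i$ above has an entry $x$ with $\alpha\cdot v_i(X)\le x\le v_i(X)$.
\end{lemma}

\begin{proof}
If $v_i(X)=w_1$, take $x=w_1$. Otherwise, $S_{j-1}<v_i(X)\le S_j$ for some $j\ge 2$. Then $X\not\subseteq[j-1]$, so $v_i(X)\ge w_j$ as well, and thus $S_j/2<v_i(X)\le S_j$. Take the last term of the progression $S_j/2,\ S_j/(2\alpha),\ S_j/(2\alpha^2),\dots$ that does not exceed $v_i(X)$; it is on the list because it is at most $S_j$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:fef1} and Corollary~\ref{cor:gap}}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main} with the lists of Section~\ref{sec:lists}. By Lemma~\ref{lem:invariant}, it makes at most $J$ updates, one in each iteration but the last. In the returned allocation, \eqref{eq:crossed} and Lemma~\ref{lem:geometric} show that
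\begin{equation}
\label{eq:below}
u_i\ge\alpha\cdot v_i(X)\qquad\text{whenever $v_i(X)<t_i$.}
\end{equation}
Let $D$ be a target of agent $i$, and let $Y\in\F_i$ be a nonempty subset of $D$. By Lemma~\ref{lem:invariant}, $D$ is settled for $i$.

If $D$ satisfies~(a), then applying~\eqref{eq:below} to $Z$ and using $\beta\ge 1-2\delta\ge 1-1/m$, we obtain
\[
u_i\ \ge\ \alpha\cdot v_i(Z)\ \ge\ \beta\cdot v_i(Y)\ \ge\ v_i(Y)-v_i(Y)/m\ \ge\ v_i(Y)-\vmax(Y),
\]
which contains both fairness conditions. If $D$ satisfies~(b), then~\eqref{eq:below} applies to every proper subset of $D$, which gives the $\beta$-FEFx condition. Moreover, (b) implies $v_i(Y)-\vmin(Y)<t_i$. For $|Y|\ge 2$, the entry $x$ of Lemma~\ref{lem:window} is therefore smaller than $t_i$, and~\eqref{eq:crossed} gives $u_i\ge x\ge v_i(Y)-\vmax(Y)$.

As for the running time, the preprocessing sorts each agent's values and computes her prefix sums. The list $L_i$ need not be written out. It is the union of $2m-1$ nondecreasing sequences: one for each window length $\ell$, one progression for each $j\ge 2$, and the single term $w_1$. In each sequence, the first term and each successive term take constant time to compute. Storing the first remaining term of every sequence, we find the next demand in $O(m)$ time. Apart from this, an iteration consists of $n$ turns, each with one oracle call and $O(m)$ other work.
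\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fef1}]
This time, cut each step between successive window sums into $h$ equal parts. That is, let $L_i$ consist of the $h\binom m2$ numbers
\[
W_\ell(j)+\frac kh\big(W_\ell(j+1)-W_\ell(j)\big)\qquad\text{for }\ell\in[m-1],\ j\in[m-\ell],\ k\in[h].
\]
These form one nondecreasing sequence for each $\ell$, so the bounds on updates and time follow as before.

Let $Y\in\F_i$ be a subset of a target of agent $i$ with $|Y|\ge 2$, and put $a:=v_i(Y)-\vmax(Y)$. For the $\ell$ and $j$ of Lemma~\ref{lem:window}, let $x$ be the first of the corresponding $h$ entries that is at least $a$. Then $x\le a+(\vmax(Y)-\vmin(Y))/h$, and hence
\[
x\le v_i(Y)-(1-1/h)\,\vmax(Y)\le\alpha\cdot v_i(Y)
\qquad\text{and}\qquad
x\le v_i(Y)-\vmin(Y).
\]
The first bound gives $x<t_i$ if the target satisfies~(a), and the second does so if it satisfies~(b). By~\eqref{eq:crossed}, $u_i\ge x\ge a$.
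\end{proof}

For the corollary, we need the classical approximation scheme for the knapsack problem \citep{ibarra1975,lawler1979}, in the form also used by \citet{lim2026}. We recall its proof in Appendix~\ref{app:oracle}.

\begin{lemma}
\label{lem:oracle}
Under generalized assignment constraints and for $\delta\in(0,1)$, a query to a $(1-\delta)$-approximate optimization oracle can be answered in $O(m^2/\delta)$ time, using numbers whose encoding length is polynomial in that of the input and of $\delta$.
\end{lemma}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Theorem~\ref{thm:fef1} with $h=2$ uses $O(n^2m^2)$ oracle calls of error $1/(2m)$. Each costs $O(m^3)$ time by Lemma~\ref{lem:oracle}, and this dominates the other work. Outside the oracle, only sums and differences of input values and their halves occur, so the algorithm is strongly polynomial.

For the second claim, apply Theorem~\ref{thm:main} with $\delta=\min\{\eta/2,1/(2m)\}$, for which $\beta\ge 1-\eta$. There are $O(n^2m/\delta)$ oracle calls, so the total time is $O(n^2m^3/\delta^2)=O(n^2(m^5+m^3/\eta^2))$.
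\end{proof}

\section{Conclusion}

We have derived the main theorem of \citet{lim2026} from the last-diminisher procedure, run with demands that each agent fixes beforehand. The constraints enter only through one invariant, while the fairness guarantee and the number of updates are both read off from the lists. We have not revisited their results on hardness or on the Nash welfare.

Two questions remain. First, Theorem~\ref{thm:fef1} tolerates an oracle error of $c/m$ for every constant $c<1$, whereas exponentially many queries are necessary for every constant $c>2$ \citep[Theorem~4.7]{lim2026}; we do not know what happens for $1\le c\le 2$. Second, our agents climb their lists one entry at a time, and it would be interesting to know whether skipping entries can bring the worst-case number of updates down to $o(nm^2)$.

\appendix

\section{The Knapsack Oracle}
\label{app:oracle}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
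Given an agent $i$ and a query $D$, ignore the goods that are worthless to her or exceed her budget on their own, and answer $\varnothing$ if none is left. Sort the others by nonincreasing value per unit of size. Let $V$ be the larger of two values: that of the longest feasible prefix, and that of the best single good. The optimal fractional solution consists of this prefix and a fraction of at most one more good \citep{dantzig1957}, so $V\le\OPT_i(D)\le 2V$.

Put $\Delta:=\delta V/m$, and give each good the integer profit $\pi(g):=\lfloor v_i(g)/\Delta\rfloor\le m/\delta$, which can be found by counting in $O(m/\delta)$ steps. No feasible set has profit above $2m/\delta$. Adding the goods one at a time, maintain for each integer from $0$ to $2m/\delta$ the least total size of a set with exactly that profit. Each new table entry is the better of omitting and including the new good, so the table takes $O(m^2/\delta)$ time. Tracing back through it yields a feasible set $K$ of maximum profit. If $X$ attains $\OPT_i(D)$ and contains no ignored good, then
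\[
v_i(K)\ \ge\ \Delta\cdot\pi(K)\ \ge\ \Delta\cdot\pi(X)\ \ge\ v_i(X)-m\Delta\ \ge\ (1-\delta)\cdot\OPT_i(D).
\]
The computation involves only sums and ratios of input numbers, integers of size $O(m/\delta)$, and the products of these integers with $\Delta$.
\end{proof}

\end{document}
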